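\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A Short Proof of Accelerated Convergence in Black-Box Optimization
under Higher Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Accelerated Black-Box Convergence}
\institute{}
\maketitle

\begin{abstract}
We consider the minimization of a strongly convex function with smoothness
order $\beta\ge2$ from noisy values. Lobanov (2024) stated bounds on the
iteration complexity, oracle complexity and admissible noise level of
Zero-Order Accelerated Batched SGD. We give a short, self-contained analysis
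of the same algorithm, based on a single one-step inequality. The original
statement cannot be proved exactly as printed. It needs a different power of
the strong convexity constant for large batches when $\beta>2$, a lower bound
on those batches when $\beta>3$, and a condition on the kernel when $\beta<3$,
which the usual kernel satisfies. We prove the theorem with these amendments
and justify each of them by a counterexample.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
f^*:=\min_{x\in\R^d}f(x)
\end{equation}
when only noisy values of $f$ can be observed. A method that reaches accuracy
$\eps$ is judged by its number $N$ of successive iterations, its total number
$T$ of oracle calls, and the noise level $\Delta$ that it tolerates.

The main theorem of Lobanov~\cite[Theorem 2]{Lob} estimates all three
quantities for accelerated SGD driven by a kernel approximation of the
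gradient, averaged over a batch of size $B$. Its proof tracks five coupled
parameter sequences through a calculation of several pages, involves the
largest distance from the iterates to the solution, and then treats four
ranges of $B$ in turn. We replace this by one contraction inequality with
constant coefficients, valid for every $B$.

\subsection{Main Assumptions and Notations}
Let $l$ be the largest integer strictly below $\beta\ge2$, and let $P_x(v)$ be
the Taylor polynomial of degree $l$ of $v\mapsto f(x+v)$ at $0$.

\begin{assumption}[Higher order smoothness]\label{as:holder}
The function $f$ is $l$ times differentiable, and
$|f(x+v)-P_x(v)|\le L_\beta\nr{v}^\beta$ for all $x,v\in\R^d$.
\end{assumption}

\begin{assumption}[Curvature]\label{as:curv}
The function $f$ is $\mu$-strongly convex, $\mu>0$, and $\nabla f$ is
$L$-Lipschitz. In particular, $\mu\le L$.
\end{assumption}

\begin{assumption}[Kernel]\label{as:kernel}
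For $r$ uniform on $[-1,1]$, we have $\E[rK(r)]=1$ and $\E[r^jK(r)]=0$ for
$j=0$ and $2\le j\le l$. The constants $\kappa=\E K(r)^2$ and
$\kappa_\beta=\E[|r|^\beta|K(r)|]$ are finite.
\end{assumption}

\begin{definition}[Zero-order oracle]\label{def:oracle}
A call at $y$ with smoothing parameter $h>0$ draws $r$ uniformly from $[-1,1]$
and, independently, $e$ uniformly from the unit sphere. It returns
$f(y+hre)+\xi_1$ and $f(y-hre)+\xi_2$, where $\E\xi_1^2,\E\xi_2^2\le\Delta^2$.
The pair $(e,r)$ is independent of the collection formed by $\xi_1,\xi_2$ and
everything generated earlier.
\end{definition}

This is the setting of~\cite{Lob}, where $L$-smoothness is Assumption~4. The
noise may be biased, and dependent across calls. For $\beta\le3$ the usual
Legendre kernel~\cite{BP,PT} is $K(r)=3r$.

\paragraph{Notation.}
Norms are Euclidean, and $u$ is uniform on the unit ball and independent of
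$r$. The oracle complexity is $T=NB$. The symbols $\lesssim$ and $\mathcal O$
hide factors depending on $\beta,L_\beta,L,\kappa_\beta$, and
$\tilde{\mathcal O}$ also hides a logarithm. We put
\[
\rho_B=\max\Big\{1,\frac{4d\kappa}{B}\Big\},\qquad
b=\max\Big\{1,\frac{B}{4d\kappa}\Big\},\qquad\text{so that }\rho_BB=4d\kappa b.
\]

\subsection{Related Works and Our Contributions}
\begin{table}[t]
\centering
\caption{Iteration complexity and noise level, with $\kappa$ suppressed and
$p=\frac{\beta}{2(\beta-1)}$. The conditions on $K$ and $B$ are given in
Theorem~\ref{th:main}. The entry marked $\dagger$ is false
(Appendix~\ref{app:mu}).}\label{tab}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}
\toprule
Regime & $N$ (both works) & $\Delta$ in \cite{Lob} & $\Delta$ proved here\\
\midrule
$B\le4d\kappa$ & $\frac dB\sqrt{L/\mu}\log\frac1\eps$
 & $\eps\sqrt{\mu/d}$ & same\\[2pt]
$B>4d\kappa$, $\beta=2$ & $\sqrt{L/\mu}\log\frac1\eps$
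 & $\eps\sqrt{\mu B}/d$ & same\\[2pt]
$B>4d\kappa$, $\beta>2$ & $\sqrt{L/\mu}\log\frac1\eps$
 & $(\eps\sqrt\mu)^p\sqrt B/d\ ^\dagger$ & $\mu^{-1/4}(\eps\mu)^p\sqrt B/d$\\
\bottomrule
\end{tabular}
\end{table}

Kernel approximations originate with Polyak and Tsybakov~\cite{PT}, and the
spherical form used here is due to Bach and Perchet~\cite{BP}. We estimate its
moments by the divergence theorem and the Poincar\'e inequality, following
Akhavan et al.~\cite[Lemmas 6 and 7]{ACPT}. The passage to a smoothed
objective goes back to~\cite{NY} and is used for $\beta=2$
in~\cite[Section 5]{APT}.

The first-order scheme comes from Vaswani et al.~\cite{VBS}. Our potential
function is the standard one for Nesterov's method~\cite{BG,WRJ}, and Gupta et
al.~\cite{GSW} give a Lyapunov analysis under unbiased multiplicative noise.
The scale $\delta^2/\mu$ for the effect of a gradient error $\delta$ is also
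known; see, for example,~\cite{VGDS}.

The closest later work is by Loginov et al.~\cite{Log}. For $\beta>2$ they
obtain the accelerated number of rounds with minimax oracle complexity, using
the same large-batch smoothing radius as we do (for lower bounds see
also~\cite{Zh}). Their oracle bound is sharper than ours, but it concerns a
different method. That method uses random orthonormal frames, higher order
differences, restarts and growing batches, and queries at least $2d$ values
per round. We know of no other proof for the algorithm of~\cite{Lob}.

Our contributions are as follows.
\begin{itemize}
\item[$\bullet$] We analyze biased accelerated SGD in one step. The bias is
paired with a point whose distance to the solution is already controlled by
the potential, so no restarts or bounds on the trajectory are needed.
\item[$\bullet$] We derive all batch regimes from a single estimate
(Table~\ref{tab}). The bias bound is dimension-free and follows from
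Assumption~\ref{as:holder} itself, whereas~\cite{Lob} additionally assumes a
remainder bound for $\nabla f$.
\item[$\bullet$] Wherever our theorem falls short of the printed one, we give
a counterexample to the latter. The proof does not use these examples.
\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:first} treats the first-order method and
Section~\ref{sec:zero} proves the main theorem. Section~\ref{sec:concl}
concludes. Appendix~\ref{app:facts} states the three classical facts that the
proof uses, and Appendix~\ref{app:ex} contains the counterexamples.

\section{The Underlying First-Order Algorithm}\label{sec:first}
\subsection{Problem Statement}
Let $\varphi$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum
value $\varphi^*$. For $\rho\ge1$ set $\eta=\frac1{2\rho L}$ and
$\theta=\frac1{2\rho}\sqrt{\mu/L}\le\frac12$. Starting from $x_0=z_0$, iterate
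\begin{equation}\label{eq:iter}
y_k=\frac{x_k+\theta z_k}{1+\theta},\quad x_{k+1}=y_k-\eta g_k,\quad
z_{k+1}=(1-\theta)z_k+\theta y_k-\frac\theta\mu g_k.
\end{equation}
Here $g_k$ is a square integrable random vector. Let $m_k$ be its conditional
mean given the history up to $y_k$.

\begin{assumption}[Bias and variance]\label{as:grad}
For all $k$,
\[
\nr{m_k-\nabla\varphi(y_k)}\le\delta,\qquad
\E\nr{g_k-m_k}^2\le\rho\,\E\nr{\nabla\varphi(y_k)}^2+\sigma^2.
\]
\end{assumption}

\subsection{Convergence with a Biased Oracle}
\begin{theorem}\label{th:first}
Under Assumption~\ref{as:grad}, the iterates \eqref{eq:iter} satisfy
\[
\E\varphi(x_N)-\varphi^*\le2e^{-\theta N/2}\big(\varphi(x_0)-\varphi^*\big)
+\frac{3\delta^2}{\mu}+\frac{\sigma^2}{\rho\sqrt{\mu L}}.
\]
\end{theorem}

\begin{proof}
Translate so that the minimizer is $0$ and $\varphi^*=0$, and let
$V_k=\varphi(x_k)+\frac\mu2\nr{z_k}^2$. Drop the index $k$ and write
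$G=\nabla\varphi(y)$ and $w=(1-\theta)z+\theta y$. Apply $L$-smoothness to
$\varphi(y-\eta g)$ and expand $\|w-\frac\theta\mu g\|^2$. Since
$\frac{L\eta^2}2+\frac{\theta^2}{2\mu}=\frac\eta{2\rho}$, we get
\[
V_{k+1}\le
\underbrace{\varphi(y)-\theta\ip Gw+\tfrac\mu2\nr w^2}_{\mathrm I}
+\underbrace{\theta\ip{G-g}w}_{\mathrm{II}}
+\underbrace{\tfrac\eta{2\rho}\nr g^2-\eta\ip Gg}_{\mathrm{III}}.
\]

\textbf{Term I.} From $\theta(z-y)=y-x$ we have
$\theta w=\theta y+(1-\theta)(y-x)$. By strong convexity,
\begin{align*}
\varphi(y)-\theta\ip Gw
&=(1-\theta)\big[\varphi(y)+\ip G{x-y}\big]+\theta\big[\varphi(y)-\ip Gy\big]\\
&\le(1-\theta)\varphi(x)-\tfrac{\theta\mu}2\nr y^2.
\end{align*}
As $\nr w^2\le(1-\theta)\nr z^2+\theta\nr y^2$, this gives
$\mathrm I\le(1-\theta)V_k$.

\textbf{Term II.} The point $w$ lies on the segment $[x,z]$. Both
$\frac\mu2\nr x^2$ and $\frac\mu2\nr z^2$ are at most $V_k$, hence so is
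$\frac\mu2\nr w^2$. Therefore
\[
\E\,\mathrm{II}=\theta\,\E\ip{G-m}w
\le\theta\,\E\Big[\frac\mu4\nr w^2+\frac{\delta^2}\mu\Big]
\le\frac\theta2\E V_k+\frac{\theta\delta^2}\mu.
\]

\textbf{Term III.} We have $\E\nr g^2\le\E\nr m^2+\rho\,\E\nr G^2+\sigma^2$
and $\rho\ge1$, so
\[
\E\,\mathrm{III}\le\frac\eta2\E\nr{m-G}^2+\frac{\eta\sigma^2}{2\rho}
\le\frac\eta2\Big(\delta^2+\frac{\sigma^2}\rho\Big).
\]

Adding the three bounds and using $\eta/\theta=1/\sqrt{\mu L}\le1/\mu$,
\[
\E V_{k+1}\le\Big(1-\frac\theta2\Big)\E V_k
+\frac\theta2\Big(\frac{3\delta^2}\mu+\frac{\sigma^2}{\rho\sqrt{\mu L}}\Big).
\]
Iterate, and note that $\varphi(x_N)\le V_N$ and $V_0\le2\varphi(x_0)$.\qed
\end{proof}

The order $\delta^2/\mu$ cannot be improved. For $\varphi(x)=\mu x^2/2$,
$g_k=\mu y_k+\delta$ and $x_0=-\delta/\mu$, the method never moves and its
error is $\delta^2/(2\mu)$. So the smaller term $\delta^2/\sqrt{4\mu L}$
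in~\cite[Theorem 1]{Lob} is incorrect. It arises in Appendix~B there, where an
inner product with the bias is bounded above by $-\delta\tilde R$ instead of
$\delta\tilde R$, with $\tilde R$ the radius of the trajectory.

\section{Zero-Order Accelerated Batched SGD}\label{sec:zero}
One oracle call at $y$ yields the kernel approximation
\begin{equation}\label{eq:est}
g(y)=\frac d{2h}\big(f(y+hre)+\xi_1-f(y-hre)-\xi_2\big)K(r)\,e.
\end{equation}

\begin{algorithm}[ht]
\caption{Zero-Order Accelerated Batched SGD \cite{Lob}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $N$, $B$, $K$, $h$, $x_0=z_0$.
Set $\eta=\frac1{2\rho_BL}$ and $\theta=\frac1{2\rho_B}\sqrt{\mu/L}$.
\For{$k=0,\dots,N-1$}
\State Compute $y_k$ by \eqref{eq:iter}.
\State Let $g_k$ be the average of \eqref{eq:est} over $B$ oracle calls at $y_k$.
\State Compute $x_{k+1}$ and $z_{k+1}$ by \eqref{eq:iter}.
\EndFor
\State \textbf{Return:} $x_N$
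\end{algorithmic}
\end{algorithm}

The parameter sequences of~\cite{Lob} reduce to the constants in
Algorithm~\ref{alg}: $\alpha_k=\theta/(1+\theta)$, $\beta_k=1-\theta$ and
$\gamma_k\eta=\theta/\mu$. We follow the appendix of~\cite{Lob} at two
misprints in its main text. The approximation is taken at $y_k$, and $\beta_k$
contains a square root.

To apply Theorem~\ref{th:first} we need two moments of \eqref{eq:est}. Put
\[
A_y(v)=\tfrac12\big(\nabla f(y+v)+\nabla f(y-v)\big),\qquad
\omega=\sup_{y,\ \nr v\le h}\nr{A_y(v)-\nabla f(y)}\le Lh.
\]
For fixed $y$ and $r$, the function $\psi(v)=f(y+hrv)-f(y-hrv)$ is odd, and
$\nabla\psi(v)=2hrA_y(hrv)$.

\paragraph{Bias.}
The noise does not affect the mean, because $\E[K(r)e]=0$. By \eqref{eq:div}
and the symmetry of $u$, the mean of \eqref{eq:est} is
\begin{equation}\label{eq:mean}
m(y)=\E\big[rK(r)A_y(hru)\big]=\E\big[rK(r)\nabla f(y+hru)\big].
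\end{equation}
We claim that, with $M=l(1+2^\beta)L_\beta$,
\begin{equation}\label{eq:rem}
\nr{\nabla f(y+v)-\nabla P_y(v)}\le M\nr v^{\beta-1}.
\end{equation}
Take any $w$ with $\nr w=\nr v$ and let $q(t)=P_{y+v}(tw)-P_y(v+tw)$, a
polynomial of degree at most $l$. Comparing both terms with $f(y+v+tw)$ gives
$|q|\le(1+2^\beta)L_\beta\nr v^\beta$ on $[-1,1]$. Since
$q'(0)=\ip{\nabla f(y+v)-\nabla P_y(v)}w$, inequality \eqref{eq:bern} proves
\eqref{eq:rem}.

Now $\nabla P_y(hru)$ is a polynomial in $r$ of degree below $l$ with constant
term $\nabla f(y)$. Hence $\E[rK(r)\nabla P_y(hru)]=\nabla f(y)$. If
$\beta\le3$, then $\nabla P_y$ is affine, so its average at $\pm v$ is also
$\nabla f(y)$. Thus \eqref{eq:rem} gives
\begin{equation}\label{eq:bias}
\nr{m(y)-\nabla f(y)}\le\kappa_\beta Mh^{\beta-1},
\qquad\text{and}\qquad \omega\le Mh^{\beta-1}\ \text{ if }\beta\le3.
\end{equation}

\paragraph{Second moment.}
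On the unit ball $\nr{\nabla\psi}\le2h(\nr{\nabla f(y)}+\omega)$. Since $\psi$
is odd, the cross term with the noise vanishes, and \eqref{eq:poin} gives
\[
\E\nr{g(y)}^2=\frac{d^2}{4h^2}\E\Big[K(r)^2\big(\psi(e)^2+(\xi_1-\xi_2)^2\big)\Big]
\le2d\kappa\,\E\big(\nr{\nabla f(y)}+\omega\big)^2+\frac{\kappa d^2\Delta^2}{h^2}.
\]
The $B$ centered samples in a batch are martingale differences, so
$\E\nr{g_k-m(y_k)}^2$ is at most $1/B$ times this bound at $y=y_k$.
Consequently, every $\varphi$ with $\nr{\nabla\varphi-\nabla f}\le\omega$
satisfies the variance condition of Assumption~\ref{as:grad} with
\begin{equation}\label{eq:var}
\rho=\rho_B,\qquad
\sigma^2=\frac1B\Big(16d\kappa\omega^2+\frac{\kappa d^2\Delta^2}{h^2}\Big).
\end{equation}

\paragraph{Convergence estimate.}
Theorem~\ref{th:first} with $\varphi=f$, together with \eqref{eq:bias} and
\eqref{eq:var}, yields
\begin{equation}\label{eq:master}
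\E f(x_N)-f^*\le2e^{-\theta N/2}\big(f(x_0)-f^*\big)
+\frac{4\omega^2}{b\sqrt{\mu L}}+\frac{d\Delta^2}{4bh^2\sqrt{\mu L}}+S,
\end{equation}
where $S=3\kappa_\beta^2M^2h^{2(\beta-1)}/\mu$.

If $rK(r)\ge0$ on $[-1,1]$, then \eqref{eq:master} also holds with
$S=\frac32Lh^2$. Indeed, $F(x)=\E[rK(r)f(x+hru)]$ is then an average of
translates of $f$ by centered shifts of length at most $h$. So $F$ satisfies
Assumption~\ref{as:curv}, and $f\le F\le f+\frac12Lh^2$. By \eqref{eq:mean},
$\nabla F=m$ and $\nr{\nabla F-\nabla f}\le\omega$. Apply
Theorem~\ref{th:first} with $\varphi=F$ and $\delta=0$. Replacing $F$ by $f$
changes the initial and final gaps by at most $\frac12Lh^2$ each.

We can now state the main theorem.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:holder}--\ref{as:kernel} hold, with the oracle of
Definition~\ref{def:oracle}. For every $c\in(0,c_0]$, where $c_0>0$ depends
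only on $\beta,L_\beta,L,\kappa_\beta$, the following is true. Let
$\eps\in(0,1]$ and $D=\max\{1,f(x_0)-f^*\}$. After
\[
N=\Big\lceil4\rho_B\sqrt{L/\mu}\,\log(8D/\eps)\Big\rceil
\]
iterations, Algorithm~\ref{alg} satisfies $\E f(x_N)-f^*\le\eps$ in both cases
below.

\smallskip\noindent\textbf{Case (a), any $B\ge1$:}
\[
h=c\,\eps^{1/2}\mu^{1/4},\qquad\Delta\le c^2\eps\sqrt\mu\,\sqrt{b/d}.
\]
If $\beta<3$, assume that $rK(r)\ge0$, as for the Legendre kernel, or that
$\eps^{\beta-2}\le\mu^{(3-\beta)/2}$.
For $B\le4d\kappa$ we have $b=1$ and
$T=\mathcal O\big(d\kappa\sqrt{L/\mu}\log\frac{8D}\eps\big)$.

\smallskip\noindent\textbf{Case (b), $B\ge4d\kappa$, any kernel:}
\[
h=c\,(\eps\mu)^{\frac1{2(\beta-1)}},\qquad
\Delta\le c^2\mu^{-1/4}(\eps\mu)^{\frac\beta{2(\beta-1)}}\sqrt{b/d}.
\]
If $\beta>3$, assume that $b\ge(\eps\mu)^{\frac1{\beta-1}}/(\eps\sqrt\mu)$.
Given $\Delta$, and with $c=c_0$, the smallest admissible batch gives
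\begin{equation}\label{eq:T}
T=\tilde{\mathcal O}\Big(\kappa\max\Big\{d\sqrt{L/\mu},\
\frac{d^2\Delta^2}{(\eps\mu)^{\beta/(\beta-1)}}\Big\}\Big)
\end{equation}
whenever $\beta\le3$ or $\sqrt d\,\Delta\ge(\eps\mu)^{\frac1{\beta-1}}$.
\end{theorem}

\begin{proof}
Let $c_0\le\min\{1,L^{-1/4}\}$. The choice of $N$ makes the first term of
\eqref{eq:master} at most $\eps/4$. It suffices to show that the other three
are $\mathcal O(c^2\eps)$, and then to take $c_0$ small enough.

\textbf{The term with $\omega$.} In Case (a), and in Case (b) with $\beta>3$,
we have $\omega^2\le L^2h^2\le L^2c^2b\,\eps\sqrt\mu$. In Case (b) with
$\beta\le3$, \eqref{eq:bias} gives $\omega^2\le M^2c^2\eps\mu$. Either bound
suffices.

\textbf{The term with $\Delta$.} In both cases the noise condition reads
$d\Delta^2\le c^2bh^2\eps\sqrt\mu$, so this term is at most
$c^2\eps/(4\sqrt L)$.

\textbf{The term $S$.} In Case (a) with $rK(r)\ge0$, take
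$S=\frac32Lh^2\le\frac32L^{3/2}c^2\eps$. In all other situations
$h^{2(\beta-1)}\le c^2\eps\mu$, so $S\le3\kappa_\beta^2M^2c^2\eps$. For Case
(a) with $\beta\ge3$ this follows from $h\le1$ and $h^4=c^4\eps^2\mu$. For
Case (a) with $\beta<3$ it follows from $\eps^{\beta-2}\le\mu^{(3-\beta)/2}$.
For Case (b) it follows from the choice of $h$.

Finally, $T=NB$, and $\rho_BB=4d\kappa$ when $B\le4d\kappa$. In Case (b) the
noise condition means $b\ge c^{-4}d\Delta^2\sqrt\mu\,(\eps\mu)^{-\beta/(\beta-1)}$.
This implies the extra condition for $\beta>3$ if
$\sqrt d\,\Delta\ge(\eps\mu)^{1/(\beta-1)}$. The smallest such $B\ge4d\kappa$
gives \eqref{eq:T}.\qed
\end{proof}

Case (a) contains the cases $B=1$, $1<B<4d\kappa$ and $B=4d\kappa$
of~\cite[Theorem 2]{Lob}, with the same $h$, $N$, $T$ and $\Delta$. For
$\beta=2$ it also contains the case $B>4d\kappa$, and its smallest admissible
batch satisfies \eqref{eq:T}. For $\beta>2$, Case (b) gives the printed $N$
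and $T$, and the printed powers of $\eps$, $d$ and $B$ in $h$ and $\Delta$.
For each fixed $\Delta>0$, the proviso after \eqref{eq:T} holds once $\eps$ is
small. There are three differences from the printed statement.
\begin{enumerate}
\item For $\beta>2$ and $B>4d\kappa$, the powers of $\mu$ in $h$ and $\Delta$
change. No algorithm attains the printed noise level with the printed $N$. In
dimension one, ours is optimal up to a logarithm (Appendix~\ref{app:mu}).
\item For $\beta>3$, Case (b) needs a large enough batch. The corresponding
condition $h^2\lesssim\eps\sqrt\mu B/d$ occurs in the proof in~\cite{Lob} but
not in its statement. Some such condition is necessary, including for
\eqref{eq:T} (Appendix~\ref{app:batch}). We do not claim that ours is the
weakest.
\item For $\beta<3$, Case (a) restricts either the kernel or $\eps$. In this
case the constants in $h$ and $\Delta$ do not depend on $\kappa$, either here
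or in the derivation in~\cite{Lob}. With such constants the restriction cannot
be dropped (Appendix~\ref{app:kernel}). We leave open whether it can be
dropped when they may depend on $\kappa$.
\end{enumerate}

\section{Conclusion}\label{sec:concl}
The convergence of Zero-Order Accelerated Batched SGD follows from one
potential inequality and two moment bounds. The resulting estimate
\eqref{eq:master} covers all batch sizes. It confirms the iteration complexity
announced in~\cite{Lob} and the gain in noise tolerance from large batches,
and it corrects the dependence of that gain on $\mu$.

\appendix
\section{Auxiliary Facts}\label{app:facts}
Let $\psi:\R^d\to\R$ be continuously differentiable.

\paragraph{Divergence theorem.} On the unit ball it reads
\begin{equation}\label{eq:div}
d\,\E[\psi(e)e]=\E\nabla\psi(u).
\end{equation}

\paragraph{Poincar\'e inequality.} If $d\ge2$ and $\E\psi(e)=0$, then
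$\E\psi(e)^2\le\frac1{d-1}\E\nr{\nabla\psi(e)}^2$~\cite{Oss}. Hence, for odd
$\psi$,
\begin{equation}\label{eq:poin}
\E\psi(e)^2\le\frac2d\max_{\nr v\le1}\nr{\nabla\psi(v)}^2.
\end{equation}
For $d=1$, \eqref{eq:poin} follows from $\psi(0)=0$ and the mean value theorem.

\paragraph{Bernstein's inequality.} Every real polynomial $q$ of degree at
most $l$ satisfies~\cite{BE}
\begin{equation}\label{eq:bern}
|q'(0)|\le l\max_{[-1,1]}|q|.
\end{equation}

\section{Counterexamples to the Printed Statement}\label{app:ex}
Throughout, $d=1$ and $x_0=0$. When $\Delta>0$, the noise variables are
independent $\mathcal N(0,\Delta^2)$.

\subsection{The power of $\mu$ for $\beta>2$}\label{app:mu}
We use the two-point method of~\cite{PT}; see also~\cite{APT,Log}. For
$\mu\le1/3$ let $t=\mu^{1/(\beta-2)}$ and
\[
f_\pm(x)=\mu x^2\pm t^\beta\sin(x/t),\qquad
\eps=\frac{t^{2(\beta-1)}}{18\mu}=\frac{\mu^{\beta/(\beta-2)}}{18}.
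\]
Then $\mu\le f_\pm''\le3\mu$. Also $f_\pm^{(l)}$ is $(\beta-l)$-H\"older with
constant $2$, so we may take $L=1$ and $L_\beta=2$. From $f_\pm(0)=0$ and
$|f_\pm'(0)|=t^{\beta-1}$ we get $-9\eps\le f_\pm^*\le-3\eps$. As
$f_++f_-\ge0$, the errors for $f_+$ and $f_-$ sum to at least $6\eps$ at every
point.

Suppose that an algorithm using $n$ values has expected error at most $\eps$
on both functions. If $\tau$ is the total variation distance between the two
laws of its output, then $2\eps\ge6\eps(1-\tau)$, so $\tau\ge2/3$. On the
other hand $|f_+-f_-|\le2t^\beta$, so by the chain rule the Kullback--Leibler
divergence is at most $2nt^{2\beta}/\Delta^2$. Pinsker's inequality
$\tau\le\sqrt{\mathrm{KL}/2}$ gives $\Delta\le\frac32\sqrt n\,t^\beta$. With
$n=2NB$ and $N=\mathcal O(\mu^{-1/2}\log\frac1\eps)$, this becomes
\[
\Delta\lesssim\mu^{-1/4}(\eps\mu)^{\frac\beta{2(\beta-1)}}\sqrt{B\log(1/\mu)}.
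\]
The printed level $(\eps\sqrt\mu)^{\frac\beta{2(\beta-1)}}\sqrt B$ exceeds the
right side by the factor $\mu^{-\frac1{4(\beta-1)}}/\sqrt{\log(1/\mu)}$, which
is unbounded as $\mu\to0$.

\subsection{The batch size for $\beta>3$}\label{app:batch}
Fix any kernel and let $f(x)=x^2+\sin x$, so that $\mu=1$ and $L=3$.
Assumption~\ref{as:holder} holds for every $\beta$. The approximation
\eqref{eq:est} equals
\[
f'(y)\,rK(r)+h^2\cos y\;s_h(r)K(r)+\frac{\xi_1-\xi_2}{2h}K(r)e,\qquad
s_h(r)=\frac{\sin(hr)-hr}{h^3}.
\]
As $h\to0$, $s_h(r)\to-r^3/6$ uniformly. The covariance matrix of
$(rK(r),r^3K(r))$ is nonsingular. Otherwise some nonzero combination
$(a_1r+a_3r^3)K(r)$ would be constant, forcing $K=0$ a.e.\ or $\kappa=\infty$.
Moreover, $\inf_y(f'(y)^2+\cos^2y)>0$. So there is $c_1>0$ such that, for all
small $h$ and all $y$,
\[
\operatorname{Var}g(y)\ge c_1\big(h^4+\Delta^2/h^2\big)\ge c_1\Delta^{4/3}.
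\]
For $B\ge4\kappa$ we have $\eta=1/6$. Since $f(x)-f^*\ge\frac12(x-x^*)^2$ for
the minimizer $x^*$, the variance of the last step alone gives
$\E f(x_N)-f^*\ge c_1\Delta^{4/3}/(72B)$.

Let $\eps\to0$ with $\Delta$ of order $\eps^{\frac\beta{2(\beta-1)}}$. The
printed statement has $h\to0$, allows bounded $B$, and gives
$T=\tilde{\mathcal O}(1)$. In fact $B$, and hence $T$, must be at least of
order $\eps^{-\frac{\beta-3}{3(\beta-1)}}$.

\subsection{The kernel for $2\le\beta<3$}\label{app:kernel}
Let $\Delta=0$, fix $c,\eps,\mu\in(0,1]$, and put $h=c\,\eps^{1/2}\mu^{1/4}$.
Let $\chi(x)=\max\{x,0\}^\beta$ for $x\le1$, continued for $x>1$ by its
quadratic Taylor polynomial at $1$. The function
\[
f(x)=\tfrac12\mu x^2+\chi(x)+\tfrac12h^{\beta-1}x
\]
satisfies Assumptions~\ref{as:holder} and~\ref{as:curv} with $L=L_\beta=7$.
Its minimum lies on the negative half-line, and
$f(0)-f^*=h^{2(\beta-1)}/(8\mu)$. This is a constant multiple of
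$\mu^{(\beta-3)/2}$, so we can fix $\mu$ small enough that it exceeds $2\eps$.

Let $s(r)=\operatorname{sign}(r)|r|^\beta$. Choose a linear combination $K_0$
of $r$ and $s(r)$ with $\E[rK_0(r)]=1$ and $\E[s(r)K_0(r)]=-1$. With $\Lambda$
the Legendre polynomial of degree $4$, define
\[
K(r)=K_0(r)+n\Lambda(nr)\mathbf 1\{|r|\le1/n\}.
\]
The added term is even and orthogonal to $1$ and $r^2$. Thus
Assumption~\ref{as:kernel} holds, and the mean $m$ in \eqref{eq:mean} does not
depend on $n$. This mean is Lipschitz, and
\[
m(0)=\tfrac12h^{\beta-1}\E\big[(r+s(r))K_0(r)\big]=0.
\]
As $n\to\infty$ we have $\kappa\to\infty$, while $|rK(r)|$ and $\kappa_\beta$
stay bounded. In particular $|g(y)|\le C(1+|y|)$ with $C$ independent of $n$.

Take $B=\lfloor4\kappa\rfloor$. Then $\rho_B\to1$, so the prescribed $N$ stays
bounded, and
\[
\E g_k^2\le C'\,\E y_k^2+C'\big(1+\E y_k^2\big)/B
\]
with $C'$ independent of $n$. Induction on $k$ in \eqref{eq:iter} gives
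$\E x_N^2\to0$. Hence $\E f(x_N)-f^*\to f(0)-f^*>2\eps$, however small $c$ was
chosen.

\end{document}
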